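# Exact error exponents for softly truncated importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

When importance weights are heavy-tailed, neither self-normalization nor truncation at a diverging threshold makes large errors exponentially unlikely. We consider independent samples with positive, normalized weights, and shrink the weights harmonically until their average is at most one. This rule has no tuning parameter. Without any moment condition, the weighted sample is shown to satisfy a large deviation principle with an explicit rate function, jointly for all bounded integrands that vanish as the weight grows. If the weights have no exponential moment, the rate at each point is either at least that of direct sampling from the target, or equal to a bound that no consistent estimator can exceed. These statements concern errors of fixed size, and a finite sample bound is given for closed convex sets. For the same weights, we also determine the best exponent that a consistent estimator can guarantee over all integrands with values in $[0,1]$, at all but countably many error sizes. The same rule attains it. It equals the worst-case exponent with which standard importance sampling underestimates.

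**Key Words:** Monte Carlo; Large deviations; Sanov's theorem; Bahadur efficiency; Empirical likelihood.

## 1 Introduction

Let $f$ and $g$ be positive probability densities on a Borel subset of $\mathbb R^d$, and let $w=f/g$, so that $E_g[w]=1$. Given independent draws $X_1,\dots,X_n$ from $g$, importance sampling estimates $H=E_f[h]$ by
$$H_n=\frac1n\sum_{i=1}^n h(X_i)w_i,\qquad w_i=w(X_i).$$
One large weight can ruin this estimate. Ionides (2008) studied the estimate $H_n'$ obtained by replacing $w_i$ with $w_i\wedge\tau_n$, found good rates for $\tau_n$, and suggested that soft truncation might also be useful. We ask how reliable an importance sample can be made by any treatment of its weights, and whether a truncation rule reaches that limit.

Reliability is measured here by the *error exponent*, the constant $a$ for which an error of a given size has probability $e^{-na+o(n)}$. We call the weights *heavy-tailed* if $E_g[e^{\theta w}]=\infty$ for every $\theta>0$. This includes polynomial and lognormal tails, with or without a finite variance.

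The rule we study is
$$w_i^*=\frac{w_i}{1-\hat\beta+\hat\beta w_i},\qquad H_n^*=\frac1n\sum_{i=1}^n h(X_i)w_i^*,\qquad R_n=\frac1n\sum_{i=1}^n w_i^*\delta_{X_i},\tag{1}$$
where $\hat\beta$ is the smallest number in $[0,1]$ for which the $w_i^*$ average at most one. This is a soft truncation at level $1/\hat\beta$, and it does not involve $h$.

The estimator is not new. It is the empirical likelihood estimator (Owen, 2001) for the constraint $E_g[w]=1$, in the form given by Karampatziakis et al. (2020), who bounded its bias for bounded weights. Related estimators appear in Hesterberg (1995) and Henmi et al. (2007). Metelli et al. (2021) obtained exponential bounds for weights of the form (1), with the parameter tuned to a confidence level. Liang et al. (2025) did so for hard truncation tuned to a confidence level and a moment of $w$. Orenstein (2022), Ma et al. (2022) and Block and Shetty (2026) proved optimality results up to constant factors.

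Two large deviation results are closer to ours. Hult and Nyquist (2016) proved a version of Sanov's theorem for untruncated importance sampling under exponential moment conditions. Kontoyiannis and Meyn (2008) allowed heavy tails, and found the exponent of the event that an average is inaccurate *and* a control variate passes a screening test. Their method supplies no estimate when the test fails.

Our contribution is to find the exact exponents of (1) and to determine when they are the best possible. The benchmark is the bound of Bahadur (1960). For errors of fixed size, that bound is attained in exponentially convex families but typically not outside them (Kester and Kallenberg, 1986).

Section 2 describes the geometry of the rule. Section 3 gives the large deviation principle, for bounded integrands that vanish at large weights. Section 4 shows that, for heavy-tailed weights, its rate is optimal among consistent estimators wherever the benchmark does not exceed the rate of direct sampling from $f$. Section 5 gives finite sample bounds. Section 6 treats the worst case over all integrands with values in $[0,1]$, where no comparison with direct sampling is needed. Sections 7 and 8 contain examples, and Section 9 discusses limitations.

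## 2 Soft truncation by maximum likelihood

We identify densities with measures, write $\nu h=\int h\,d\nu$, and let $|\nu|$ denote total mass. Put $z_\beta=1-\beta+\beta w$. For a probability measure $P$, let $\beta(P)$ be the smallest $\beta\in[0,1]$ with $P(w/z_\beta)\le1$, and let $R(P)=(w/z_{\beta(P)})P$. Then $R_n=R(P_n)$, where $P_n$ is the empirical measure.

**Lemma 1.** *$R(P)=\nu$ if and only if $|\nu|\le1$, $|\nu/w|\le1$ and $P=(1-\beta)\nu/w+\beta\nu$ for some $\beta\in[0,1]$.*

*Proof.* If $w=1$ almost surely under $P$, both statements say that $\nu=P$. Otherwise
$$D_P(\beta)=P[(w-1)/z_\beta]$$
is continuous and strictly decreasing on $[0,1]$, possibly with infinite end values.

The displayed decomposition of $P$ in the lemma means that $\nu=wQ$ with $Q=P/z_\beta$. Then $(1-\beta)|Q|+\beta|\nu|=1$ and $|\nu|-|Q|=D_P(\beta)$. Both masses are therefore at most one in exactly three cases:

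- $\beta=0$ and $D_P(0)\le0$;
- $0<\beta<1$ and $D_P(\beta)=0$;
- $\beta=1$ and $D_P(1)\ge0$.

Exactly one $\beta$ qualifies. It is $\beta(P)$, because $|\nu|-1=(1-\beta)D_P(\beta)$ for $\beta<1$. □

Since $D_{P_n}$ is the derivative of $\beta\mapsto P_n\log z_\beta$, the value $\hat\beta$ maximizes the likelihood of the mixture $g_\beta=(1-\beta)g+\beta f$. Moreover $w_i^*=f(X_i)/g_{\hat\beta}(X_i)$. The rule thus weights the sample as though it came from the best fitting defensive mixture (Hesterberg, 1995), although nothing is drawn from $f$.

## 3 Exact error exponents

Let $\mathcal H$ be the class of bounded measurable $h$ such that $\sup_{\{w>k\}}|h|\to0$ as $k\to\infty$. The convergence may be arbitrarily slow, so $wh$ may have infinite variance. Let $\mathcal M$ be the set of measures of mass at most one, with the topology and $\sigma$-field generated by the maps $\nu\mapsto\nu h$, $h\in\mathcal H$.

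Write $K(\nu\,|\,\mu)$ for relative entropy, taken to be infinite if $\nu$ is not a probability measure. For $\nu\in\mathcal M$ define
$$I_g(\nu)=K(\nu/w\,|\,g),\qquad I_f(\nu)=K(\nu\,|\,f),$$
and
$$I^*(\nu)=\inf_{0\le\beta\le1}K\big((1-\beta)\nu/w+\beta\nu\,\big|\,g\big)\quad\text{if }|\nu/w|\le1,\tag{2}$$
with $I^*(\nu)=\infty$ otherwise. The rate $I_f$ is Sanov's rate for a sample drawn directly from $f$. The rate $I_g$ will turn out to be Bahadur's bound. For a set $A$ we write $I(A)=\inf_AI$. The Hellinger distance is given by $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Theorem 1.** *For every $f$ and $g$ as in Section 1, the function $I^*$ has compact level sets, and every measurable $A\subset\mathcal M$ satisfies*
$$-I^*(A^\circ)\le\liminf_n\frac1n\log\Pr[R_n\in A]\le\limsup_n\frac1n\log\Pr[R_n\in A]\le-I^*(\bar A).$$
*Furthermore:*

*(i) $I_g\wedge I_f\le I^*\le I_g$. In particular, $I^*(\nu)=I_g(\nu)$ whenever $I_g(\nu)\le I_f(\nu)$.*

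*(ii) $I^*(\nu)<I_g(\nu)$ if and only if $I_f(\nu)<I_g(\nu)$, $|\nu/w|\le1$ and $K(\nu\,|\,g)<\infty$.*

*(iii) If $f\neq g$ and $I_g(\nu)<\infty$, then $I^*(\nu)\ge I_g(\nu)\{1-\sqrt{8I_g(\nu)}/d(f,g)\}$.*

*Proof.* Give the probability measures the topology of setwise convergence. By Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10), $P_n$ satisfies the large deviation principle in this topology with rate $K(\cdot\,|\,g)$, whose level sets are compact. Lemma 1 shows that (2) is the infimum of this rate over $R^{-1}(\nu)$. By the contraction principle, the first claim follows if $R$ is continuous.

Because $|R(P)|\le1$, it suffices to check continuity of $R(P)h$ for bounded $h$ vanishing on some set $\{w>k\}$. The function $F(P,\beta)=P(wh/z_\beta)$ is jointly continuous. Indeed, on $\{\eta\le w\le k\}$ its integrand is bounded and uniformly Lipschitz in $\beta$. On $\{w<\eta\}$, with $\eta<1$, the integrand is bounded by $|h|$, and $P(w<\eta)\to0$ as $\eta\to0$.

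If $P(w=1)<1$, then $\beta(\cdot)$ is continuous at $P$, since $D_P$ is strictly decreasing and $P\mapsto D_P(\beta)$ is continuous for $0<\beta<1$. If $P(w=1)=1$, then $F(P,\beta)$ does not depend on $\beta$. In either case $R$ is continuous at $P$.

(i) Taking $\beta=0$ gives $I^*\le I_g$. For the other inequality, let $Q=\nu/w$ have mass at most one, and let $P=(1-\beta)Q+\beta\nu$ be a probability measure with $P\ll g$. Put $q=dQ/dg$, which also equals $d\nu/df$. Since $dP/dg=qz_\beta$, we have $K(P\,|\,g)=P\log q+P\log z_\beta$. Thus, with $0\cdot\infty=0$,
$$K(P\,|\,g)=(1-\beta)I_g(\nu)+\beta I_f(\nu)+P\log z_\beta.\tag{3}$$
By Jensen's inequality, $P\log z_\beta\ge-\log P(1/z_\beta)=-\log|Q|\ge0$. This proves (i).

(ii) If $I^*(\nu)<I_g(\nu)$, then $|Q|\le1$ and some $\beta>0$ gives $K(P\,|\,g)<I_g(\nu)$. Identity (3) forces $I_f(\nu)<I_g(\nu)$, and $\nu\le P/\beta$ gives $K(\nu\,|\,g)<\infty$.

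Conversely, suppose that the three conditions hold. If $I_g(\nu)=\infty$, take $\beta=1$. Otherwise $Q$ and $\nu$ are probability measures and $Q(w\log w)=K(\nu\,|\,g)-I_f(\nu)<\infty$. Convexity and monotone convergence give
$$\beta^{-1}P\log z_\beta=\beta^{-1}Q(z_\beta\log z_\beta)\downarrow Q(w-1)=0\qquad(\beta\downarrow0).$$
Hence (3) is less than $I_g(\nu)$ for small $\beta>0$.

(iii) Only values of $\beta$ with $K(P\,|\,g)\le I_g(\nu)$ matter in (2). The variational inequality for entropy and the bound $|\sqrt{z_\beta}-1|\ge\beta|\sqrt w-1|/2$ give
$$K(P\,|\,g)\ge\tfrac12P\log z_\beta-\log E_g\sqrt{z_\beta}\ge\tfrac12d^2(g_\beta,g)\ge\beta^2d^2(f,g)/8.$$
So $\beta\le\sqrt{8I_g(\nu)}/d(f,g)$, and (3) completes the proof. □

Identity (3) explains why the rule works. Any outcome $\nu$ costs at least a weighted average of its cost under $I_g$ and its cost under direct sampling. Part (iii) shows that, even where $I^*$ falls short of $I_g$, the relative shortfall vanishes as $I_g\to0$.

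## 4 Optimality

Let $\Psi$ be a continuous map from $\mathcal M$ to a topological space. Examples are the identity and $\Psi(\nu)=\nu h$ with $h\in\mathcal H$. An estimator $S_n(X_1,\dots,X_n)$ of $\Psi(f)$ may depend on the functions $w$ and $\Psi$.

We call $S_n$ *consistent* if $S_n\to\Psi(wQ)$ in probability whenever the sample is drawn from a density $Q$ under which $w$ is bounded and has mean one. In other words, it must work for every proposal and target with the same weight function and bounded weights. By Theorem 1, $\Psi(R_n)$ is consistent. Proofs for this section are in Appendix A.

**Theorem 2.** *Suppose that the weights are heavy-tailed. Every consistent estimator satisfies, for every measurable open set $O$,*
$$\liminf_n\frac1n\log\Pr[S_n\in O]\ge-\inf\{I_g(\nu):\Psi(\nu)\in O\}.$$

Theorems 1 and 2 together give the main conclusion. For heavy-tailed weights, at every $\nu$, soft truncation either has a rate at least that of direct sampling from the target, or has the largest rate available to any consistent estimator.

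The first alternative cannot be removed by choosing a different rule.

**Proposition 1.** *For any $a,\eta>0$ there are $f$ and $g$ with heavy-tailed weights, and $h\in\mathcal H$ with $H>0$, such that $C=\{\nu:\nu h\le0\}$ has $I_g(C)=\infty$ and $I_f(C)=a$. Yet any estimator that sees the integrand only at the sample points satisfies*
$$\Pr\nolimits_h[S_n\le0]+\Pr\nolimits_{-h}[S_n\ge0]\ge e^{-n(a+\eta)},$$
*where the subscript indicates the integrand.*

The usual remedies for heavy tails, in contrast with (1), have exponent zero.

**Proposition 2.** *(i) If $h\ge0$, $wh$ has no exponential moment and $\tau_n\to\infty$ is nonrandom, then $n^{-1}\log\Pr[H_n'>t]\to0$ for every $t$.*

*(ii) Let $S_n$ be a function of the pairs $(w_i,h(X_i))$ that is unchanged when all weights are multiplied by a constant. Suppose that $S_n\to H$ in probability in every problem with bounded $w$ and $h$. If the weights are heavy-tailed and $h=1\{w\le1\}$, then $n^{-1}\log\Pr[S_n<H/2]\to0$.*

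## 5 Finite sample bounds

For direct sampling, Sanov's upper bound holds at every $n$ for closed convex sets (Csiszár, 1984). The analogue below has a prefactor that depends on the problem only through $na$. It is proved in Appendix B.

**Theorem 3.** *Let $C\subset\mathcal M$ be measurable, closed and convex. For every $n$ and every finite $a$ with $0\le a\le I_g(C)\wedge I_f(C)$,*
$$\Pr[R_n\in C]\le(2+6\sqrt{na})\,e^{-na}.$$

For a half-space $C=\{\nu:\nu h\le t\}$ with $h\in\mathcal H$, Appendix B shows that $I_g(C)$ and $I_f(C)$ equal
$$\Lambda_g(h,t)=\sup_{\lambda,\mu\ge0}-\log E_g\,e^{-\lambda(wh-t)-\mu(w-1)},\qquad\Lambda_f(h,t)=\sup_{\lambda\ge0}-\log E_f\,e^{-\lambda(h-t)}.\tag{4}$$
The first has the form of the screening exponent of Kontoyiannis and Meyn (2008).

Suppose that the weights are heavy-tailed, that $\Lambda_g(h,t)\le\Lambda_f(h,t)$, and that $\Lambda_g(h,t')<\infty$ for some $t'<t$. The convex function $\Lambda_g(h,\cdot)$ is then continuous at $t$. Theorems 2 and 3 give
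$$\lim_n\frac1n\log\Pr[H_n^*<t]=-\Lambda_g(h,t),$$
and no consistent estimator has a larger exponent. Overestimation is covered by replacing $h$ with $-h$.

The condition $\Lambda_g\le\Lambda_f$ holds for every $t$ if, for example, $h\ge0$ is supported on the undersampled region $\{w\ge1\}$. In that case $E_g[(w-1)e^{-\lambda wh}]\le0$, so $\mu=0$ is optimal in (4). Also $1-e^{-\lambda wh}\le w(1-e^{-\lambda h})$, so $E_ge^{-\lambda wh}\ge E_fe^{-\lambda h}$.

## 6 Arbitrary bounded integrands

We now allow any measurable $h$ with values in $[0,1]$. For $0<\epsilon<1$ define
$$J(\epsilon)=\inf_{0\le h\le1}\ \sup_{\lambda\ge0}\ -\log E_g\,e^{-\lambda(wh-H+\epsilon)}.\tag{5}$$
By Cramér's theorem, the inner supremum is the exponent of $\Pr[H_n\le H-\epsilon]$. Thus $J$ describes only the errors that standard importance sampling makes by *underestimating*. The following theorem is proved in Appendix C.

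**Theorem 4.** *Let $0<\epsilon'<\epsilon<1$.*

*(i) For every $f$, $g$ and $n$, every $h$ with values in $[0,1]$, and $0\le a\le J(\epsilon)$,*
$$\Pr[|H_n^*-H|\ge\epsilon]\le2(2+6\sqrt{na})\,e^{-na}.$$
*The same bound holds for the self-normalized version $H_n^*/|R_n|$.*

*(ii) If the weights are heavy-tailed, then for every $\eta>0$ there is an indicator function $h\in\mathcal H$ for which every consistent estimator satisfies*
$$\liminf_n\frac1n\log\Pr[|S_n-H|>\epsilon']\ge-J(\epsilon)-\eta.$$

*(iii) For every $f$, $g$ and $n$, every function $S_n$ of the pairs $(X_i,h(X_i))$, even one designed with knowledge of $f$, $g$ and $\epsilon$, satisfies*
$$\sup_{0\le h\le1}\Pr[|S_n-H|>\epsilon'/2]\ge\tfrac12\exp\Big\{-nJ(\epsilon)-\sqrt{2n(e^{J(\epsilon)}-1)}\Big\}.$$

For every heavy-tailed weight distribution, parts (i) and (ii) identify $J(\epsilon)$ as the optimal worst-case exponent among consistent estimators, at each continuity point of $J$. Since $J$ is monotone, at most countably many $\epsilon$ are excluded. Part (iii) limits what can be gained by giving up consistency and tuning to the problem. When $J(\epsilon)$ is small and $nJ(\epsilon)$ is large, no estimator has an appreciably better worst-case exponent at half the error size.

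To compare with hard truncation, put $b(\tau)=E_g(w-\tau)_+$ and $v(\tau)=E_g(w\wedge\tau)^2$. The function $\phi(x)=e^{-x}-1+x$ satisfies
$$\phi(\lambda wh)\le\lambda^2(w\wedge\tau)^2/2+\lambda(w-\tau)_+.$$
The expression maximized in (5) is at least $\lambda\epsilon-E_g\phi(\lambda wh)$, so
$$J(\epsilon)\ge\sup_{\tau>0}\frac{(\epsilon-b(\tau))_+^2}{2v(\tau)}>0.$$
Hence, for every $L>0$, with probability at least $1-2(2+6\sqrt L)e^{-L}$,
$$|H_n^*-H|\le\inf_{\tau>0}\Big\{b(\tau)+\sqrt{2Lv(\tau)/n}\Big\}.$$
If $w$ has a density of order $z^{-(2+\alpha)}$ with $0<\alpha<1$, the right side has order $(L/n)^{\alpha/(1+\alpha)}$. For fixed $L$, this is the root mean squared error rate that Ionides (2008) obtained using knowledge of $\alpha$.

## 7 A toy example

Following Ionides (2008), let $f$ be the $N(0,1)$ density and $g$ the $N(0,\sigma^2)$ density with $\sigma<1$. The weights have a polynomial tail, with infinite variance when $\sigma^2\le1/2$. Take $h=1\{x>0\}$, so that $H=1/2$. Standard importance sampling exceeds $1$ whenever $w_1h(X_1)>n$, so its error probability decays only polynomially.

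Write $M(\lambda)=E_ge^{-\lambda w}$ and, for $0<\epsilon<1/2$,
$$\Lambda(\epsilon)=\sup_{\lambda\ge0}\Big\{-\lambda\big(\tfrac12-\epsilon\big)-\log\frac{1+M(\lambda)}2\Big\}.$$
We claim that
$$\lim_n\frac1n\log\Pr[|H_n^*-\tfrac12|>\epsilon]=-\Lambda(\epsilon),$$
and that no consistent estimator has a larger exponent, for any such $\sigma$ and $\epsilon$.

Since $h(X)$ and $w(X)$ are independent, taking $\mu=0$ in (4) gives $\Lambda_g(h,\frac12-\epsilon)\ge\Lambda(\epsilon)$. The inequality $M(\lambda)\ge e^{-\lambda}$ gives the same bound for $\Lambda_f$. The upper bound now follows from Proposition 3 in Appendix B, applied to $h$ and to $1-h$.

For the lower bound, take $\epsilon<\epsilon_1<1/2$ and choose $Q\propto e^{-\lambda wh}g$ with $Q(wh)=\frac12-\epsilon_1$. Then $K(Q\,|\,g)=\Lambda(\epsilon_1)$. Also $Qw\le1$, because $E_g[we^{-\lambda w}]\le M(\lambda)$. Apply Lemma 2 and inequality (6) of Appendix A with $B=\{x<0\}$, and let $\epsilon_1\downarrow\epsilon$.

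## 8 Example: likelihood surfaces

In a latent variable model, one sample is often used to estimate a whole likelihood surface $H(\theta)=E_f[h_\theta]$. Suppose that $\Theta$ is a compact metric space and that $\theta\mapsto h_\theta\in\mathcal H$ is continuous in the supremum norm. The family $\{h_\theta\}$ is then totally bounded. Hence the map $\Psi$ taking $\nu$ to the function $\theta\mapsto\nu h_\theta$ is continuous from $\mathcal M$ to $C(\Theta)$.

Let $A=\{\nu:\|\Psi(\nu)-\Psi(f)\|_\infty\ge\epsilon\}$. Theorem 1 gives
$$\Pr\Big[\sup_\theta|R_nh_\theta-H(\theta)|\ge\epsilon\Big]\le e^{-nI^*(A)+o(n)}.$$
Here $I^*(A)>0$, because $A$ is closed and $I^*$ has compact level sets and vanishes only at $f$. If $H(\theta)$ has a unique maximizer, a fixed error in locating it therefore also has exponentially small probability.

Suppose further that the weights are heavy-tailed, that $I_g(A)\le I_f(A)$, and that $I_g(A)$ is unchanged when the inequality defining $A$ is made strict. Then Theorem 2 shows that no consistent estimator of the surface has a larger exponent.

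## 9 Discussion

Heavy-tailed weights cause two kinds of error. The sample may contain too few large weights, or too many. Too few is exponentially unlikely, and consistent estimators cannot avoid the resulting error, because the missing mass might lie in a tail that has not been seen. Too many is far more likely, but it can be detected from the average weight. Theorem 4 shows that soft truncation removes the second kind of error at no cost in the worst-case exponent.

The results require independent draws and normalized weights. Proposition 2(ii) shows that normalization is essential. Where $I_f<I_g$, we have not shown that the rule is optimal for each individual problem, although Theorem 1 gives its exact rate and Proposition 1 rules out attaining $I_g$ everywhere by reweighting. Finally, the criterion throughout is the probability of a large error. We do not claim that (1) has the smallest mean squared error.

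## A More on optimality

We use the change of measure argument of Bahadur (1960). If $K(Q\,|\,g)<\infty$ and events $A_n$ satisfy $Q^n(A_n)\to1$, then
$$\liminf_n n^{-1}\log\Pr[A_n]\ge-K(Q\,|\,g).\tag{6}$$
Indeed, for $q=dQ/dg$ and $c>K(Q\,|\,g)$, we have $\Pr[A_n]\ge e^{-nc}Q^n[A_n,\ \sum_i\log q(X_i)\le nc]$. The last probability tends to one.

The next lemma shows that a heavy tail can absorb missing mass at no cost in entropy.

**Lemma 2.** *Suppose that $E_g[e^{\theta w}1_B]=\infty$ for all $\theta>0$. Let $Q$ be a probability measure with $Qw\le1$ and $K(Q\,|\,g)<\infty$. There is a sequence of probability measures $Q_k$, under each of which $w$ is bounded with mean one, such that $\limsup_kK(Q_k\,|\,g)\le K(Q\,|\,g)$. Moreover $Q_k(wh)\to Q(wh)$ for every $h\in\mathcal H$ and for every bounded $h$ vanishing on $B$.*

*Proof.* Let $B_k=B\cap\{k\le w<k+1\}$. The hypothesis implies that $k^{-1}\log g(B_k)\to0$ along a subsequence, to which we restrict. Set
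$$Q_k=(1-p_k)\,Q(\cdot\mid w\le k)+p_k\,g(\cdot\mid B_k).$$
The mean of $w$ is at most one under the first component and at least $k$ under the second. So some $p_k\in[0,1/k]$ gives $Q_kw=1$. By convexity and dominated convergence,
$$K(Q_k\,|\,g)\le K\big(Q(\cdot\mid w\le k)\,\big|\,g\big)-k^{-1}\log g(B_k)\to K(Q\,|\,g).$$
The contribution of the first component to $Q_k(wh)$ tends to $Q(wh)$. That of the second is at most $2\sup_{B_k}|h|$ in absolute value, which tends to zero. □

*Proof of Theorem 2.* Let $\Psi(\nu)\in O$ and $I_g(\nu)<\infty$. Apply Lemma 2 to $Q=\nu/w$, with $B$ the whole space. Then $wQ_k\to\nu$ in $\mathcal M$, so $\Psi(wQ_k)\in O$ for large $k$. Consistency gives $Q_k^n[S_n\in O]\to1$. Apply (6) to $Q_k$ and let $k\to\infty$. □

*Proof of Proposition 1.* Take a set $B$ with $g(B)=e^{-a-\eta}$. On $B$ let $w$ be greater than one and heavy-tailed, with conditional mean $e^\eta$. Off $B$ let $w$ be the constant that makes $E_g[w]=1$. Let $h=1-1_B$.

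Every $\nu\in C$ is supported on $B$. Hence $|\nu/w|<1$, which gives $I_g(C)=\infty$, and $I_f(C)=-\log f(B)=a$. With probability $e^{-n(a+\eta)}$ all the draws fall in $B$, and the data for $h$ and $-h$ are then identical. □

*Proof of Proposition 2.* For (i), let $B_k=\{k\le wh<k+1\}$, fix $c>t\vee0$, and put $Q=(1-c/k)g+(c/k)g(\cdot\mid B_k)$. Under $Q$, the law of large numbers applied at each fixed truncation level gives $\liminf_n H_n'\ge Q(wh)\ge c$. As in Lemma 2, $K(Q\,|\,g)\to0$ along a subsequence of $k$. Now use (6).

For (ii), let $B_k=\{k\le w<k+1\}$, fix $c>2/H$, and put $Q=(1-c/k)g(\cdot\mid w\le k)+(c/k)g(\cdot\mid B_k)$. Under $Q$, the weights $w/Qw$ are bounded and normalized, so $S_n\to Q(wh)/Qw\le1/c<H/2$. Again $K(Q\,|\,g)\to0$ along a subsequence, and (6) applies. □

## B More on finite sample bounds

**Lemma 3.** *Let $p_0$ and $p_1$ be positive probability densities on the sample space, let $p_s=(1-s)p_0+sp_1$, and let $V(s)=\prod_{i\le n}p_s(X_i)/g(X_i)$. Then*
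$$E\sup_{0\le s\le1}V(s)\le1+\frac\pi2\sqrt n\,d(p_0,p_1).$$

*Proof.* We have $2\sup V\le V(0)+V(1)+\int_0^1|V'(s)|\,ds$. The quantity $E|V'(s)|$ is the mean absolute score of $n$ draws from $p_s$. Therefore
$$(E|V'(s)|)^2\le n\int\frac{(p_1-p_0)^2}{p_s}\le\frac{n\,d^2(p_0,p_1)}{s(1-s)},$$
where the last step uses $(\sqrt{p_0}+\sqrt{p_1})^2\le p_s/\{s(1-s)\}$. Finally, $\int_0^1\{s(1-s)\}^{-1/2}ds=\pi$. □

**Proposition 3.** *Let $h$ and $h'$ be bounded and measurable, and define $\Lambda_g$ and $\Lambda_f$ by (4). For every finite $a$ with $0\le a\le\Lambda_g(h,t)\wedge\Lambda_f(h',t')$,*
$$\Pr[R_nh\le t,\ R_nh'\le t']\le(2+6\sqrt{na})\,e^{-na}.$$

*Proof.* By continuity of the bound, we may assume that $a$ is positive and strictly below both exponents.

*Step 1: two tilts.* Choose $Y=\lambda(wh-t)+\mu(w-1)$, with $\lambda,\mu\ge0$, so that $\psi(s)=-\log E_ge^{-sY}$ has $\psi(1)>a$. The function $\psi$ is continuous on $[0,1]$ and $\psi(0)=0$. After rescaling $Y$, we may assume that $\psi$ first reaches $a$ at $s=1$.

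Put $Z=e^{a-Y}$. Then $E_gZ=1$ and $E_g\sqrt Z=e^{a/2-\psi(1/2)}\ge e^{-a/2}$, so $d^2(Zg,g)\le a$. In the same way, we find $\lambda'\ge0$ such that $Z'=e^{a-\lambda'(h'-t')}$ satisfies $E_fZ'=1$ and $d^2(Z'f,f)\le a$. Define
$$p_\beta=(1-\beta)Zg+\beta Z'f,\qquad U(\beta)=\prod_{i=1}^n\frac{p_\beta(X_i)}{g(X_i)}.$$

*Step 2: on the event in question, $U(\hat\beta)\ge e^{na}$.* Concavity of the logarithm gives
$$\log\{(1-\beta)Z+\beta wZ'\}\ge\log z_\beta+\frac{1-\beta}{z_\beta}\log Z+\frac{\beta w}{z_\beta}\log Z'.$$
Average this over the sample at $\beta=\hat\beta$, and write $Q_n=R_n/w$. We obtain
$$n^{-1}\log U(\hat\beta)\ge P_n\log z_{\hat\beta}+(1-\hat\beta)\,Q_n\log Z+\hat\beta\,R_n\log Z'.$$
The first term is nonnegative, because $\hat\beta$ maximizes it. If $\hat\beta<1$, then $Q_n$ is a probability measure by Lemma 1, and
$$Q_n\log Z=a-\lambda(R_nh-t)-\mu(|R_n|-1)\ge a.$$
If $\hat\beta>0$, then $R_n$ is a probability measure, and $R_n\log Z'=a-\lambda'(R_nh'-t')\ge a$. This proves the claim.

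*Step 3: localizing $\hat\beta$.* Let $c$ be the largest number in $[0,1]$ with $d^2(g_c,g)\le2a$. If $c<1$, equality holds. By concavity of the log likelihood, $\hat\beta>c$ implies $\prod_iz_c(X_i)\ge1$. So for $c<1$,
$$\Pr[\hat\beta>c]\le(E_g\sqrt{z_c})^n=(1-a)^n\le e^{-na}.$$
For $c=1$ this probability is zero.

*Step 4: conclusion.* Joint convexity of $d^2$ gives $d^2(p_c,g_c)\le a$. Hence
$$d(p_0,p_c)\le d(p_0,g)+d(g,g_c)+d(g_c,p_c)\le(2+\sqrt2)\sqrt a.$$
Since $\pi(2+\sqrt2)/2<6$, Lemma 3 and Markov's inequality give
$$\Pr\Big[\sup_{\beta\le c}U(\beta)\ge e^{na}\Big]\le(1+6\sqrt{na})\,e^{-na}.$$
Adding the bound from Step 3 finishes the proof. □

We also need a standard duality, which we prove here without exponential moment assumptions. Vector inequalities are read coordinatewise.

**Lemma 4.** *Let $P$ be a probability measure and $Y$ a measurable function with values in $\mathbb R^k$. Suppose that $\{Q:QY\le\eta\}$ is closed under setwise convergence for every $\eta>0$, and that $\Lambda=\sup_{\theta\ge0}-\log Pe^{-\theta\cdot Y}$ is finite. Then some probability measure $Q$ has $QY\le0$ and $K(Q\,|\,P)\le\Lambda$.*

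*Proof.* Consider the convex set of pairs $(y,u)$ such that $y\ge QY$ and $u\ge K(Q\,|\,P)$ for some $Q$ under which $Y$ is bounded. Suppose that $(0,\Lambda)$ lies outside its closure. Separation gives $\theta\ge0$ and $s\ge0$ with
$$\inf_Q\{\theta\cdot QY+sK(Q\,|\,P)\}>s\Lambda.$$
Because $K\ge0$, we may increase $s$ slightly and then rescale to $s=1$.

For $Q\propto e^{-\theta\cdot Y}1\{|Y|\le N\}P$, the expression in braces equals $-\log P[e^{-\theta\cdot Y}1\{|Y|\le N\}]$. Its limit as $N\to\infty$ is at most $\Lambda$, which is a contradiction. The compact sets $\{Q:QY\le\eta,\ K(Q\,|\,P)\le\Lambda+\eta\}$ are therefore nonempty, and so is their intersection over $\eta>0$. □

The map $Q\mapsto Qw$ is lower semicontinuous. For $h\in\mathcal H$, the map $Q\mapsto Q(wh)$ is continuous on any set where $Qw$ is bounded. Lemma 4 thus applies to $Y=(wh-t,\,w-1)$ under $g$, and also to $Y=h-t$ under $f$. It shows that $I_g$ and $I_f$ attain values on $\{\nu h\le t\}$ no greater than the exponents in (4). The reverse inequalities follow from the variational inequality for entropy.

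*Proof of Theorem 3.* We may assume that $a<I_g(C)\wedge I_f(C)$. The set $\{I_g\le a\}$ is the image of $\{Q:K(Q\,|\,g)\le a,\ Qw\le1\}$ under $Q\mapsto wQ$. It is therefore compact and convex, and it is disjoint from $C$.

By the Hahn–Banach theorem, there are $h\in\mathcal H$ and $t$ with $\nu h\le t$ on $C$ and $\nu h>t$ on $\{I_g\le a\}$. Lemma 4 then forces $\Lambda_g(h,t)>a$. Similarly, there are $h'$ and $t'$ with $\nu h'\le t'$ on $C$ and $\Lambda_f(h',t')>a$. Apply Proposition 3. □

## C More on bounded integrands

*Proof of Theorem 4(i).* Taking $\mu=0$ in (4) gives $\Lambda_g(h,H-\epsilon)\ge J(\epsilon)$. Since $f$ and $g$ have no atoms, Lyapunov's convexity theorem provides a set $A$ with $f(A)=g(A)=H$. Convexity of the exponential, followed by Jensen's inequality on $A$, gives
$$E_fe^{-\lambda h}\le1-H+He^{-\lambda}\le E_ge^{-\lambda w1_A}.$$
Hence $\Lambda_f(h,H-\epsilon)\ge J(\epsilon)$ as well. (Applied to an indicator with $\epsilon<H<1$, this also shows that $J(\epsilon)$ is finite.)

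Apply Proposition 3 to $h$ and to $1-h$. Outside an event of the stated probability,
$$H-\epsilon<H_n^*\le H_n^*/|R_n|\le H_n^*+1-|R_n|=1-R_n(1-h)<H+\epsilon.\qquad\square$$

For the remaining parts, fix $\eta>0$ and choose $h$ within $\eta$ of the infimum in (5). Lemma 4 applies to $Y=wh-H+\epsilon$, which is bounded below. It gives $Q=qg$ with $Q(wh)\le H-\epsilon$, and so
$$\kappa:=K(Q\,|\,g)\le J(\epsilon)+\eta,\qquad E_g[w(1-q)_+]\ge\epsilon.\tag{7}$$

*Proof of Theorem 4(ii).* As $g$ has no atoms, $w$ is almost surely a nondecreasing function of some uniform random variable on the sample space. Replace $q$ by the nonincreasing function of that variable having the same distribution as $q$. This preserves $\kappa$. It preserves the second part of (7) by the Hardy–Littlewood rearrangement inequality. It also gives $Qw\le1$, by Chebyshev's inequality for oppositely ordered functions.

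For large $k$, the indicator $h=1\{q<1,\ w\le k\}$ belongs to $\mathcal H$ and satisfies $H-Q(wh)>\epsilon'$. Apply Theorem 2 with $\Psi(\nu)=\nu h$, $O=(-\infty,H-\epsilon')$ and $\nu=wQ$. □

*Proof of Theorem 4(iii).* By (7), there is a simple function $m<1$ with $0\le m\le(1-q)_+$ and $E_f[m]>\epsilon'$. Let $P_\pm$ be the law of $(X,Y)$, where $X\sim g$ and $Y$ given $X$ is Bernoulli with mean $\{1\pm m(X)\}/2$. The Hellinger affinity of $P_+$ and $P_-$ is $\rho=E_g\sqrt{1-m^2}$.

We first bound $\rho$. For $0<s\le1$ we have, pointwise,
$$\sqrt{1-m^2}\ge sq\{1-\log(sq)\}.$$
If $q\ge1$, the left side is one and the right side is at most one. If $q<1$, use $\sqrt{q(2-q)}\ge q(1-\log q)$ and the fact that $x(1-\log x)$ increases on $[0,1]$. The first of these is the inequality $e^u\ge1+u+u^2/2$ at $u=-\log q$. Taking expectations with $s=e^{-\kappa}$ gives $\rho\ge e^{-\kappa}$.

Next let $\tilde P$ be the normalized geometric mean of $P_+$ and $P_-$. Put $r=\operatorname{artanh}m$ and $\xi=\frac12\log(dP_+/dP_-)=(2Y-1)r(X)$. Under $\tilde P$, the variable $\xi$ has mean zero and second moment
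$$\rho^{-1}E_g[r^2/\cosh r]\le2\rho^{-1}E_g[1-1/\cosh r]=2(\rho^{-1}-1).$$
Jensen's inequality now gives
$$\int dP_+^n\wedge dP_-^n=\rho^n\,\tilde P^n\big[e^{-|\sum_i\xi_i|}\big]\ge\exp\Big\{-n\kappa-\sqrt{2n(e^\kappa-1)}\Big\}.\tag{8}$$

It remains to replace the random responses by a fixed integrand. Partition the sample space into finitely many cells, each of $(f+g)$-measure at most $\delta$, on which $m$ is constant. Define two priors by letting $h$ be constant on each cell, with independent Bernoulli values of mean $(1\pm m)/2$. Under these priors, $H$ has mean $(1\pm E_f[m])/2$ and variance at most $\delta$. The law of the data is within total variation distance $n^2\delta$ of $P_\pm^n$, since the two agree unless two draws share a cell.

As $\delta\to0$, the probability that $|S_n-H|>\epsilon'/2$, averaged over the two priors, is therefore at least
$$\tfrac12\big\{P_+^n[S_n\le\tfrac12]+P_-^n[S_n>\tfrac12]\big\}-o(1).$$
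The sum in braces is at least the left side of (8). Let $\delta\to0$ and then $\eta\to0$. □
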